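# Reasoning about typical role successors in a concept-aware multipreferential lightweight DL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The concept-wise multipreference semantics of Giordano and Theseider Dupré applies defeasible inclusions to the subject of a query, but not to its role successors. For ranked $\mathcal{EL}_\bot$ knowledge bases without role inclusions and assertions, we construct a semantics in which typicality is propagated to successors at every depth. It satisfies the KLM postulates of preferential consequence and, on knowledge bases consistent under the concept-wise semantics, it keeps all concept-wise conclusions. For a role $r$ not occurring in the knowledge base, typical instances of $\exists r.C$ belong to $\exists r.D$ exactly when typical $C$'s are $D$'s. We prove that entailment is 2ExpTime-complete.

The lower bound does not depend on our semantics. It holds for every entailment which, on a simple class of knowledge bases, applies defaults to anonymous witnesses whenever consistently possible and is impartial among the top-down ways of doing so. With unrestricted role chains, as in $\mathcal{EL}^+_\bot$, every consistent entailment with the first of these two properties is undecidable.

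**Keywords:** Nonmonotonic Reasoning, Description Logics, Preferences, Quantification Neglect

## 1 Introduction

Exceptions in ontologies are often modelled by inclusions $\mathbf T(C)\sqsubseteq D$, read "typical $C$'s are $D$'s" (Giordano et al. 2007; Casini and Straccia 2010). Three requirements on reasoning with such inclusions recur in the literature. Inference should obey the postulates of Kraus, Lehmann and Magidor (1990), known as KLM. It should avoid *inheritance blocking*, by which a class that is exceptional in one respect loses unrelated typical properties. It should also avoid *quantification neglect* (Pensel and Turhan 2018), by which defaults fail to reach the objects introduced by existential restrictions.

Giordano and Theseider Dupré (2020) meet the first two requirements for $\mathcal{EL}^+_\bot$ by attaching preferences to concepts and combining them, with a $\Pi^p_2$ bound on entailment. They explicitly leave the third aside. If typical employees are not young and have a boss who is an employee, their semantics says nothing about the age of that boss.

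In this paper we ask whether the three requirements can be met together, and at what cost. The idea is to have one preference for each concept *at each position* of a tree model, and to let a position override those below it, as a specific concept overrides a general one. We call the resulting entailment *hereditary*. For $\mathcal{EL}_\bot$ knowledge bases without role inclusions and assertions, we prove that it is preferential, that it extends the concept-wise semantics whenever the latter has a model, and that it transfers typicality along roles (Propositions 1–3). We also prove that it is 2ExpTime-complete (Corollary 1).

We then show that a high cost is inherent in the problem. We state three conditions on the treatment of anonymous witnesses: completeness, consistency and impartiality. They concern only knowledge bases in which ranks and specificity play no part, and hereditary entailment satisfies them. For an arbitrary entailment relation we obtain the following (Propositions 6 and 7).

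| Conditions | $\mathcal{EL}_\bot$ | $\mathcal{EL}^+_\bot$ |
|---|---|---|
| complete and consistent | ExpTime-hard | undecidable |
| complete, consistent and impartial | 2ExpTime-hard, and the bound is attained | undecidable |

Thus, for the full language of Giordano and Theseider Dupré, no decidable semantics treats witnesses completely and consistently.

## 2 Preliminaries: ranked knowledge bases and concept-wise preferences

$\mathcal{EL}_\bot$ concepts are given by $C::=A\mid\top\mid\bot\mid C\sqcap C\mid\exists r.C$, where $A$ is a concept name and $r$ a role name. An $\mathcal{EL}_\bot$ TBox is a finite set of inclusions $C\sqsubseteq D$. The logic $\mathcal{EL}^+_\bot$ also allows role inclusions $r_1\circ\dots\circ r_n\sqsubseteq r$. $\mathcal{ALC}$ concepts may use $\neg$, with $\sqcup$ and $\forall$ as abbreviations. The classical semantics is the usual one.

We recall the framework of Giordano and Theseider Dupré (2020), taking the ABox to be empty. A *ranked knowledge base* $K$ consists of a strict TBox $\mathcal T$ and, for each *distinguished* concept $C_1,\dots,C_k$, a finite set of inclusions $\mathbf T(C_j)\sqsubseteq D$, each with a non-negative integer rank. An element *violates* such an inclusion if it is in $C_j$ but not in $D$. We write $C_h\succ C_j$ (*more specific*) if $\mathcal T\models C_h\sqsubseteq C_j$ and $\mathcal T\not\models C_j\sqsubseteq C_h$.

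The *profile* of an element is the array whose entry $(j,l)$ is the number of inclusions for $C_j$ of rank $l$ that it violates. For profiles $p,q$, let $p<_jq$ if their $j$-th rows differ and $p$ has the smaller entry at the highest rank where they do. The concept-wise preference is

$$p\lhd q\iff p<_jq\text{ for some }j,\text{ and whenever }q<_ip\text{ there is }C_h\succ C_i\text{ with }p<_hq .$$

The relation $\lhd$ is irreflexive and transitive (ibid., Proposition 1). Clearly $\mathbf 0\lhd q$ for all $q\neq\mathbf 0$, where $\mathbf 0$ is the profile with no violations.

A finite model of $\mathcal T$ is *canonical* if it realizes every conjunction of concepts occurring in $K$ and their complements that is satisfiable w.r.t. $\mathcal T$. It is **T**-*compliant* if every non-empty $C_j$ has an instance violating no inclusion for $C_j$. We write $K\models_{cw}\mathbf T(C)\sqsubseteq D$ if, in all canonical **T**-compliant models, the instances of $C$ with $\lhd$-minimal profile are in $D$. We call $K$ *cw-consistent* if there is such a model.

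**Example 1.** Let $K$ contain $\mathit{Young}\sqcap\mathit{NotYoung}\sqsubseteq\bot$ and, with rank 0,

$$\mathbf T(\mathit{Employee})\sqsubseteq\mathit{NotYoung},\quad \mathbf T(\mathit{Employee})\sqsubseteq\exists\mathit{boss}.\mathit{Employee},\quad \mathbf T(\mathit{Student})\sqsubseteq\mathit{Young}.$$

This is a fragment of Example 2 of the cited paper. A canonical model may contain an employee of profile $\mathbf 0$ whose only boss is young. Hence $K\not\models_{cw}\mathbf T(\mathit{Employee})\sqsubseteq\exists\mathit{boss}.\mathit{NotYoung}$.

Until Section 5.1, $K$ has no role inclusions. In queries $\mathbf T(C)\sqsubseteq D$ we allow arbitrary $\mathcal{ALC}$ concepts, so that the postulate OR can be expressed.

## 3 Multiple preferences along role paths

A *position* is a finite word of letters $(r,i)$, where $r$ is a role name and $i\geq1$. Prefixes and extensions of a position include the position itself. A *tree* $x$ is a non-empty prefix-closed set $\mathrm{dom}(x)$ of positions, its *nodes*, each labelled by a set of concept names. We read $x$ as an interpretation in which $w(r,i)$ is an $r$-successor of $w$. The subtree at a node $w$ is $x_w$. We write $x\subseteq y$ if every node of $x$ is a node of $y$ with at least the same names.

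Let $\Delta$ be the set of trees that are models of $\mathcal T$. We obtain an interpretation $\langle\Delta,\cdot^I\rangle$ by giving each tree $x$ the names of its root, and the subtrees $x_{(r,i)}$ as $r$-successors. By induction on $C$, $x\in C^I$ iff the root of $x$ satisfies $C$.

Let $p_x(w)$ be the profile of $w$ in $x$, and let it be $\mathbf 0$ if $w\notin\mathrm{dom}(x)$. We say that $x$ is *flawless at* $w$ if $p_x$ is $\mathbf 0$ on all extensions of $w$, and *flawless* if it is flawless at the root $\varepsilon$.

**Definition 1.** The *frontier* $F(x,y)$ is the set of prefix-minimal positions at which $p_x$ and $p_y$ differ. We let $x\unlhd y$ if $p_x(u)\lhd p_y(u)$ for all $u\in F(x,y)$. A position $w$ is *undisturbed* for $(x,y)$ if no element of $F(x,y)$ is a prefix or an extension of $w$. Equivalently, $p_x$ and $p_y$ agree on all prefixes and extensions of $w$.

Let $\pi_x(w)$ be the sequence of profiles along the prefixes of $w$, starting at the root. Then $x\unlhd y$ iff, for all $w$, $\pi_x(w)$ is equal to or lexicographically smaller than $\pi_y(w)$. So $\unlhd$ is a preorder. We will use two further facts.

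1. If $x\unlhd y\unlhd z$ and $w$ is undisturbed for $(x,z)$, then it is undisturbed for $(x,y)$ and for $(y,z)$. Indeed, each $\pi_y(wu)$ lies between the equal sequences $\pi_x(wu)$ and $\pi_z(wu)$.
2. If $x\unlhd y$, then $F(x,y)\subseteq\mathrm{dom}(y)$, since no profile is below $\mathbf 0$. Hence, if $\pi_x(w)=\pi_y(w)$ and a child position $wa$ is not in $\mathrm{dom}(y)$, then $x$ is flawless at $wa$.

## 4 Combining the preferences into a global preference

The relation $\unlhd$ alone is too strong. It would prefer one exceptional successor to two, and so conclude that someone with a red penguin and a blue penguin has a penguin that is both. We therefore forbid an exceptional subtree to acquire new properties unless there is an improvement in it or above it.

**Definition 2 (hereditary entailment).** For $x,y\in\Delta$, let $x\le y$ if

- (i) $x\unlhd y$, and
- (ii) $x_w\subseteq y_w$ for every $w$ that is undisturbed for $(x,y)$ and at which $y$ is not flawless.

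Let $x<y$ if $x\le y$ and $F(x,y)\neq\emptyset$. A tree is *typical for* $C$ if it is $<$-minimal in $C^I$. We write $K\models_h\mathbf T(C)\sqsubseteq D$ if all trees typical for $C$ are in $D^I$.

A position $w$ as in (ii) is a node of both trees. Condition (ii) is vacuous when $p_x(\varepsilon)\lhd p_y(\varepsilon)$, and also when $x$ is flawless and $y$ is not. In both cases $x<y$.

**Lemma 1.** *The relation $\le$ is a preorder, and each of $x\le y<z$ and $x<y\le z$ implies $x<z$. Hence $<$ is a strict partial order. If $y$ is typical for $C$, $x\in C^I$ and $x\le y$, then $x$ is typical for $C$.*

*Proof.* Reflexivity is clear. Let $x\le y\le z$, so $x\unlhd z$. If $w$ is undisturbed for $(x,z)$ and $z$ is not flawless at $w$, Fact 1 shows that (ii) applies to both pairs. Thus $x_w\subseteq y_w\subseteq z_w$. Fact 1 for $w=\varepsilon$ shows that $p_x=p_z$ forces $p_x=p_y=p_z$. The remaining claims follow. ∎

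The order need not be well-founded, as an exception can be pushed ever deeper along a chain of bosses. It is, however, smooth, which is what the KLM postulates require. The next two propositions are proved in Appendix A.

**Proposition 1.** *For every $y\in C^I$ there is $x\le y$ typical for $C$. Consequently, $K\models_h\mathbf T(C)\sqsubseteq\bot$ only if $\mathcal T\models C\sqsubseteq\bot$, and the entailed inclusions satisfy the postulates of preferential consequence:*

- *(REFL) $\mathbf T(C)\sqsubseteq C$;*
- *(LLE) if $\mathcal T\models C\equiv C'$ and $\mathbf T(C)\sqsubseteq D$, then $\mathbf T(C')\sqsubseteq D$;*
- *(RW) if $\mathcal T\models D\sqsubseteq D'$ and $\mathbf T(C)\sqsubseteq D$, then $\mathbf T(C)\sqsubseteq D'$;*
- *(AND) if $\mathbf T(C)\sqsubseteq D$ and $\mathbf T(C)\sqsubseteq D'$, then $\mathbf T(C)\sqsubseteq D\sqcap D'$;*
- *(OR) if $\mathbf T(C)\sqsubseteq D$ and $\mathbf T(C')\sqsubseteq D$, then $\mathbf T(C\sqcup C')\sqsubseteq D$;*
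- *(CM) if $\mathbf T(C)\sqsubseteq D$ and $\mathbf T(C)\sqsubseteq D'$, then $\mathbf T(C\sqcap D)\sqsubseteq D'$.*

**Proposition 2.** *If $K$ is cw-consistent, then $K\models_{cw}\mathbf T(C)\sqsubseteq D$ implies $K\models_h\mathbf T(C)\sqsubseteq D$. The converse holds if $K$ and $D$ contain no roles and $C$ occurs in $K$.*

Thus the conclusions which the concept-wise semantics draws by specificity and by unblocked inheritance are retained. We turn to successors. The next lemma says that improving a successor, at any depth, improves the whole tree. The ancestors may change their labels and gain flawless subtrees, provided their profiles stay the same.

**Lemma 2.** *Let $x,x'\in\Delta$ and $x'_w<x_w$, and let $p_x$ and $p_{x'}$ agree on the proper prefixes of $w$. Consider the positions $v$ that are children of proper prefixes of $w$ but are not prefixes of $w$. Suppose that, for each of them, either $x'_v=x_v$, or $v\notin\mathrm{dom}(x)$ and $x'$ is flawless at $v$. Then $x'<x$.*

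*Proof.* We have $F(x',x)=w\cdot F(x'_w,x_w)\ne\emptyset$, which gives (i). An undisturbed position extends either $w$ or one of the positions $v$. In the first case (ii) follows from $x'_w<x_w$. In the second, the two subtrees are equal or $x$ is flawless there. ∎

**Proposition 3.**

*(a) Let $\exists r.E_1,\dots,\exists r.E_m$ be the restrictions on $r$ that occur in $K$ or in $C$ outside the scope of other restrictions. Let $E$ be such that, for each $i$, $\mathcal T\models E\sqsubseteq E_i$ or $\mathcal T\models E\sqsubseteq\neg E_i$. If a tree is typical for $C$, then all its $r$-successors in $E$ are typical for $E$. In particular, if $\mathbf T(C)\sqsubseteq\exists r.E$ and $\mathbf T(E)\sqsubseteq D$ are hereditarily entailed, so is $\mathbf T(C)\sqsubseteq\exists r.(E\sqcap D)$.*

*(b) If $r$ does not occur in $K$, then $K\models_h\mathbf T(\exists r.C)\sqsubseteq\exists r.D$ iff $K\models_h\mathbf T(C)\sqsubseteq D$.*

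*(c) If $r$ does not occur in $K$, $C$ is satisfiable w.r.t. $\mathcal T$, and $X,Y$ are distinct names occurring in neither $K$ nor $C$, then*
$$K\not\models_h\mathbf T(\exists r.(C\sqcap X)\sqcap\exists r.(C\sqcap Y))\sqsubseteq\exists r.(X\sqcap Y).$$

*Proof.* (a) Let $x$ be typical for $C$. Suppose that $x_{(r,j)}\in E^I$ and $y<x_{(r,j)}$ for some $y\in E^I$. Replace $x_{(r,j)}$ by $y$, obtaining $x'$. The two subtrees agree on all $E_i$, so the roots of $x$ and $x'$ agree on $C$ and on both sides of every inclusion of $K$. Hence $x'\in C^I$, and $x'<x$ by Lemma 2, a contradiction.

The "if" part of (b) follows from (a) and REFL. The other claims use a common construction. Let $y_1,\dots,y_m$ be typical for $C$. Take a tree typical for $\top$ and delete the $r$-subtrees of its root. As $r$ is not in $K$, the result $t$ is in $\Delta$, and it is typical for $\top$ by Lemma 1. Let $x$ be $t$ with $y_i$ attached at $(r,i)$ for $i\le m$.

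*Claim: if $z<x$, then fewer than $m$ of the $r$-children of the root of $z$ satisfy $C$, and the subtree at each of them is contained in some $y_i$.*

Every element of $F(z,x)$ extends some $(r,i)$ with $i\le m$. Otherwise, deleting the $r$-subtrees of the root of $z$ would give a tree $<t$. So some such $(r,i)$ is disturbed, and the corresponding $y_i$ is not flawless. Since $y_i$ is typical, $C$ has no flawless instance.

Now let $z_{(r,j)}\in C^I$. It is not flawless, so $j\le m$ by Fact 2. The position $(r,j)$ is undisturbed, for otherwise $z_{(r,j)}<y_j$. By (ii), $z_{(r,j)}\subseteq y_j$. This proves the claim.

For (b), take $m=1$ and $y_1\notin D^I$. By the claim, $x$ is typical for $\exists r.C$, and it is not in $\exists r.D$.

For (c), take $y$ typical for $C$. By Lemma 1 we may erase $X$ and $Y$ from it. Obtain $y_1$ and $y_2$ by adding $X$ and $Y$, respectively, to its root. They are typical for $C$, since erasing $X$ and $Y$ from a tree $<y_i$ gives a tree $<y$. By the claim, no $z<x$ has both an $r$-successor in $C\sqcap X$ and one in $C\sqcap Y$. So $x$ is typical for the antecedent, and it is not in $\exists r.(X\sqcap Y)$. ∎

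**Example 2.** In Example 1, repeated use of (a) gives
$$\mathbf T(\mathit{Employee}\sqcap\mathit{Student})\sqsubseteq\exists\mathit{boss}.\cdots\exists\mathit{boss}.\mathit{NotYoung}$$
at every positive depth. It also gives
$$\mathbf T(\exists\mathit{boss}.(\mathit{Employee}\sqcap\mathit{Young}))\sqsubseteq\exists\mathit{boss}.(\mathit{Young}\sqcap\exists\mathit{boss}.\mathit{NotYoung}).$$
The exceptional boss still inherits the property of having a boss, who is again typical.

Some restriction on overlapping fillers, as in (a), is unavoidable. Let penguins be birds that do not fly, let birds typically fly, and let $r$ and $X$ be fresh. Suppose that the typical instances of both $\exists r.\mathit{Penguin}\sqcap\exists r.(\mathit{Bird}\sqcap X)$ and $\exists r.\mathit{Penguin}\sqcap\exists r.(\mathit{Bird}\sqcap\neg X)$ had a flying successor. Then OR and LLE would give $\mathbf T(\exists r.\mathit{Penguin})\sqsubseteq\exists r.\mathit{Fly}$, contrary to (b).

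## 5 Reasoning under the hereditary semantics

In this section we determine the complexity of hereditary entailment and give lower bounds that apply to other semantics as well. All proofs are in Appendix B. The upper bound is obtained by recognizing the non-typical trees with an automaton of exponential size and complementing it.

**Proposition 4.** *For ranked $\mathcal{EL}_\bot$ knowledge bases and $\mathcal{ALC}$ queries, hereditary entailment is in 2ExpTime.*

### 5.1 Bounds for arbitrary entailment relations

To constrain a semantics as little as possible, we impose conditions only on knowledge bases in which all witnesses are subject to the same defaults. Role inclusions are now allowed.

**Definition 3.** An *elementary* knowledge base has distinct concept names $N,H,B_1,\dots,B_k,P_1,\dots,P_k$, with $k\ge2$, and distinct *generating* roles $r_1,\dots,r_m$. Each $r_i$ has a *trigger* $A_i\in\{N,P_1,\dots,P_k\}$. The knowledge base consists of

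$$\mathbf T(B_j)\sqsubseteq P_j\ \text{(rank 0)},\qquad N\sqsubseteq B_j,\qquad A_i\sqsubseteq\exists r_i.N\qquad(j\le k,\ i\le m),$$

together with the following axioms, where $E$ ranges over $\mathcal{EL}_\bot$ concepts:

- *rules* $E\sqsubseteq A$, where $A$ is a concept name other than those above;
- *constraints* $E\sqsubseteq\bot$, one of which is $P_1\sqcap P_2\sqsubseteq\bot$;
- role inclusions whose right-hand side is not generating.

We require $N\sqcap H$ to be satisfiable w.r.t. the strict part.

The name $H$ marks the subject of the query. A scenario, in the spirit of Poole (1988), records which defaults are applied to which witnesses.

**Definition 4.** Let $\sigma$ be a set of pairs $(w,P_j)$, where $w$ is a word of generating roles. The *nodes* of $\sigma$ are $\varepsilon$ and, recursively, the words $wr_i$ such that $w$ is a node and either $A_i=N$ or $(w,A_i)\in\sigma$. We call $\sigma$ a *scenario* if all its pairs concern nodes.

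Let $I_\sigma$ be the least interpretation on the nodes that satisfies the rules and the role inclusions, and in which all nodes are in $N,B_1,\dots,B_k$, the root is in $H$, $w$ is in $P_j$ for $(w,P_j)\in\sigma$, and $wr_i$ is an $r_i$-successor of $w$. The scenario *yields* $G$ if the root is in $G^{I_\sigma}$. It is *consistent* if $I_\sigma$ satisfies the constraints.

Let $\sigma_d$ consist of the pairs of $\sigma$ with $|w|\le d$. A consistent scenario $\sigma$ is

- *maximal* if $\sigma\cup\{(w,P_j)\}$ is inconsistent for every node $w$ and every $(w,P_j)\notin\sigma$;
- *top-down* if already $\sigma_{|w|}\cup\{(w,P_j)\}$ is inconsistent for all such pairs.

Top-down scenarios correspond to the preferred subtheories of Brewka (1989), with strata given by depth: a default is never given up for the sake of a deeper witness. This direction agrees with the concept-wise semantics, in which only the profile of the subject matters.

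**Definition 5.** Let $\Vdash$ be any relation between ranked knowledge bases and queries. We consider the following conditions, for all elementary $K$ in the language at hand and all concept names $G,G'$.

- *Completeness:* if all maximal scenarios yield $G$, then $K\Vdash\mathbf T(N\sqcap H)\sqsubseteq G$.
- *Consistency:* if $G\sqcap G'\sqsubseteq\bot$ is in $K$, then $K\Vdash\mathbf T(N\sqcap H)\sqsubseteq G$ and $K\Vdash\mathbf T(N\sqcap H)\sqsubseteq G'$ do not both hold.
- *Impartiality:* if $K\Vdash\mathbf T(N\sqcap H)\sqsubseteq G$, then all top-down scenarios yield $G$.

Completeness expresses the absence of neglect and of blocking, and asks only for conclusions that hold however conflicts are resolved. Impartiality says that no top-down resolution is discarded.

**Proposition 5.** *For $\mathcal{EL}_\bot$, hereditary entailment is complete, consistent and impartial.*

**Proposition 6.** *For $\mathcal{EL}_\bot$, every complete and impartial entailment relation is 2ExpTime-hard.*

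The difficulty in the proof is to compare every cell of an exponentially long tape with its counterpart in the previous configuration. Polynomially many concept names cannot carry all these messages at once. We use instead a default which, if applied at a node, *would* send a single message upwards, and which is blocked exactly when the comparison succeeds. Maximality then performs all the comparisons separately.

**Corollary 1.** *Hereditary entailment for ranked $\mathcal{EL}_\bot$ knowledge bases is 2ExpTime-complete. Hardness holds with two roles, a single rank and no specificity among distinguished concepts.*

The last result makes no assumption on how conflicts are resolved. The knowledge bases in its proof have exactly one maximal scenario.

**Proposition 7.** *Every complete and consistent entailment relation is (a) undecidable for $\mathcal{EL}^+_\bot$, and (b) ExpTime-hard for $\mathcal{EL}_\bot$.*

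In particular, no such relation retains the $\Pi^p_2$ bound of the concept-wise semantics for $\mathcal{EL}_\bot$, unless $\Pi^p_2=\mathrm{ExpTime}$.

## 6 Conclusions and related work

We have shown that concept-wise typicality in $\mathcal{EL}_\bot$ can be propagated to role successors within a single preferential model. Double exponential time is necessary and sufficient for a complete and impartial treatment of witnesses, and unrestricted role chains exclude any decidable treatment that is complete and consistent.

The closest work is by Pensel and Turhan (2018), who identified quantification neglect and addressed it for $\mathcal{EL}_\bot$ by upgrading role edges in models built from finitely many representatives. Câmara and Turhan (2022) extend the method to inverse roles. These constructions start from rational closure, which blocks inheritance, or from relevant closure, which is not preferential (Casini et al. 2014). In $\mathcal{DL}^N$, role fillers are made normal by explicit normality concepts, and the postulates in the form of Proposition 1 hold only in part (Bonatti et al. 2020). Circumscription (Bonatti et al. 2011) applies defaults to all elements, but with varying predicates it identifies exceptional witnesses, contrary to Proposition 3(c). Bozzato et al. (2021) treat exceptions on a bounded number of unnamed individuals in *DL-Lite*$_{\mathcal R}$. We know of no earlier semantics with all the properties in Propositions 1–3.

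Several ingredients have known sources. The relation $\unlhd$ is a prioritized combination in the sense of Andréka et al. (2002), and giving priority to earlier positions recalls chronological minimization (Shoham 1988). Baader and Hollunder (1995) proved undecidability for Reiter's Skolemized defaults over a more expressive terminological language. Baldoni et al. (1998) derived undecidability from context-free inclusion axioms in modal logics with Boolean connectives. Proposition 7(a) uses the invalid computations of Hartmanis (1967). It differs from these results in that the classical logic is tractable and the defeasible semantics is not fixed.

We have not treated assertions, nor restricted role inclusions such as hierarchies and transitivity. We also make no claim of Rational Monotonicity, or that every defeasible inclusion of $K$ is itself entailed; the concept-wise semantics does not guarantee the latter either.

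## Appendix A. Proofs for Section 4

Let $\Gamma$ be the set of subconcepts of $K$ and of the query, enlarged if necessary so that some role occurs in it, and let $n=|\Gamma|$. The *type* of an element is the set of concepts of $\Gamma$ that it satisfies. The type determines the profile.

A tree is *thin* if it uses only concept and role names occurring in $\Gamma$ and each node has at most $n$ children. Let $S$ be the set of positions whose letters $(r,i)$ have $r$ occurring in $\Gamma$ and $i\le n$. A tree is *small* if its nodes are in $S$ and its concept names are in $\Gamma$.

Permuting, at each position and for each role, the indices of the children induces a bijection of $\Delta$ that preserves $\le$, $<$ and all concepts. Every thin tree becomes small under some such *reindexing*.

**Lemma 3.** *(a) For every $y\in\Delta$ there is a thin $y'\le y$ with the same root type. (b) If $x$ is small and $z<x$, there is a small $z'<x$ with the same root type as $z$.*

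*Proof.* (a) Keep the root and, at each kept node, one witnessing child for each existential restriction in its type. Erase the names outside $\Gamma$. By induction on concepts, the kept nodes retain their types, so the result $y'$ is in $\Delta$. Since $y'\subseteq y$ and $p_{y'}(w)\in\{p_y(w),\mathbf 0\}$ for all $w$, we have $y'\le y$.

(b) By (a) and Lemma 1 we may assume that $z$ is thin. Let $U$ be the prefix-closed set of nodes $w\in S$ of $z$ with $\pi_z(w)=\pi_x(w)$. Treat each prefix-minimal node $v$ of $z$ outside $U$ as follows.

- If $v\in S$, then $v\in F(z,x)$. Replace $z_v$ by a small isomorphic copy.
- If $v\notin S$, then $z$ is flawless at $v$ by Fact 2. Remove $z_v$ and put a small isomorphic copy at an unused sibling position in $S$ with the same role. There are enough such positions because $z$ is thin.

The result $z'$ is small and isomorphic to $z$. The maps $p_{z'}$ and $p_z$ differ only strictly below $F(z,x)$. So $F(z',x)=F(z,x)$ and $z'\unlhd x$.

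Let $w$ be undisturbed, with $x$ not flawless at $w$. Then $z_w\subseteq x_w$, so all nodes of $z$ extending $w$ are in $U$. Hence $z'_w=z_w\subseteq x_w$. ∎

**Proof of Proposition 1.** By Lemma 3(a) and reindexing, we may assume that $y$ is small. View a small tree as a map from $S$ to a finite set, assigning to each position a label or the value "absent". The product topology on these maps is compact. As $S$ is finitely branching, the truth of a concept at a position depends on finitely many coordinates. Hence the set $X$ of small trees in $C^I$ is closed, and so is $\{x\in X\mid x\unlhd z\}$ for every $z$.

We show that every non-empty $\le$-chain $Z\subseteq X$ has a lower bound in $X$. The sets $Z_z=\{z'\in Z\mid z'\le z\}$, for $z\in Z$, are non-empty and nested. By compactness, some $x\in X$ lies in all their closures. Then $x\unlhd z$ for all $z\in Z$.

To check (ii), fix $z\in Z$ and a position $w$, undisturbed for $(x,z)$, at which $z$ is not flawless. For $z'\in Z_z$ we have $x\unlhd z'\unlhd z$. By Fact 1, $w$ is undisturbed for $(z',z)$, and so $z'_w\subseteq z_w$. This is a closed condition on $z'$, whence $x_w\subseteq z_w$. Thus $x\le z$.

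By Zorn's lemma there is $x\le y$ in $X$ such that $z\le x$ implies $x\le z$ for all $z\in X$. By Lemma 1, no $z\in X$ has $z<x$. By Lemma 3(b), $x$ is typical for $C$.

A concept satisfiable w.r.t. $\mathcal T$ has an instance in $\Delta$, by unravelling, and hence a typical one. REFL, LLE, RW and AND are immediate. For OR, a tree typical for $C\sqcup C'$ is typical for whichever of $C,C'$ it satisfies.

For CM, assume that $\mathbf T(C)\sqsubseteq D$ is entailed, and let $y$ be typical for $C\sqcap D$. If $y'<y$ for some $y'\in C^I$, take $x\le y'$ typical for $C$. Then $x\in(C\sqcap D)^I$ and $x<y$, which is impossible. So $y$ is typical for $C$, and CM follows. ∎

**Proof of Proposition 2.** Let $x$ be typical for $C$, with $x\notin D^I$. No instance of $C$ in any model of $\mathcal T$ has a profile $\lhd p_x(\varepsilon)$, since its unravelling would be $<x$. By the finite model property of $\mathcal{ALC}$, some finite model $J$ of $\mathcal T$ has an element $e$ with the root type of $x$.

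Take the disjoint union of $J$ with a canonical **T**-compliant model. The union is canonical. It is **T**-compliant because every satisfiable $C_j$ is already non-empty in the canonical part. In it, $e$ is a minimal instance of $C$ outside $D$. So $K\not\models_{cw}\mathbf T(C)\sqsubseteq D$.

For the converse, let $e$ be a minimal instance of $C$ outside $D$ in a canonical model. As there are no roles, the one-node tree $x$ with the names of $e$ is in $C^I\setminus D^I$. Suppose $z<x$ with $z\in C^I$. By Fact 2, $p_z(\varepsilon)\lhd p_x(\varepsilon)$. The canonical model has an element agreeing with the root of $z$ on all concepts of $K$, including $C$. This contradicts the minimality of $e$. So $x$ is typical for $C$. ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Proposition 4

By Lemmas 1 and 3 and reindexing, $K\not\models_h\mathbf T(C)\sqsubseteq D$ iff there is a small $x\in C^I\setminus D^I$ such that no small $z\in C^I$ satisfies $z<x$.

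Encode a small tree by labelling each position of $S$ with its type or with "absent". The encodings of small trees in $\Delta$ are characterized by local conditions:

- the root is present, and the children of absent positions are absent;
- each label respects the Boolean connectives and the inclusions of $\mathcal T$;
- a restriction $\exists r.E\in\Gamma$ is in a label iff $E$ is in the label of some $r$-child.

We define a nondeterministic Büchi tree automaton $\mathfrak A$. Reading the encoding of $x$, it guesses the encoding of a small $z\in C^I$ and a *mode* for each position. The root has mode *search*, and the modes obey the following rules.

- At a *search* position $w$, there are two options. Either $p_z(w)\lhd p_x(w)$ and all children have mode *free*, in which case $w$ is *terminal*. Or $p_z(w)=p_x(w)$, no child is *free*, at least one child has mode *search*, and exactly one such child is marked.
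- At a *keep* position, $p_z(w)=p_x(w)$. Moreover, if $w$ is a node of $z$, it is a node of $x$ with at least the same concept names.
- At a *clean* position, $p_z(w)=p_x(w)=\mathbf 0$.
- The modes *free*, *keep* and *clean* are passed to all children.

No other positions are marked. The run is accepting if every branch has infinitely many unmarked positions.

Suppose $z<x$. Give mode *search* to the prefixes of elements of $F(z,x)$, and mode *free* to their proper extensions. Give each remaining maximal subtree mode *clean* if $x$ is flawless at its root, and *keep* otherwise. At each non-terminal *search* position, mark a child with a nearest frontier position among its extensions. This is an accepting run.

Conversely, in an accepting run the marks lead from every *search* position to a terminal one. Hence $F(z,x)$ is the non-empty set of terminal positions, and $z\unlhd x$. An undisturbed position at which $x$ is not flawless can only have mode *keep*, which gives (ii). So $z<x$.

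The automaton $\mathfrak A$ has $2^{O(n)}$ states, runs on trees of arity at most $n^2$, and is constructed in exponential time. Its dual is an alternating co-Büchi automaton for the complement, with the same states (Muller and Schupp 1987). We intersect the dual with the local check that the input encodes a tree in $C^I\setminus D^I$.

Emptiness of an alternating co-Büchi automaton with $q$ states on $d$-ary trees is decidable in time $2^{(qd)^{O(1)}}$ times a polynomial in the size of the automaton (Muller and Schupp 1995; Kupferman and Vardi 1998). As $q=2^{O(n)}$, the total time is double exponential. ∎

### B.2 Proof of Proposition 5

We first record an observation.

> (∗) Let $J$ be a model of $\mathcal T$ and $d\le\infty$. Let $g$ map the nodes of $\sigma$ of length at most $d$ into $N^J$, with $g(\varepsilon)\in H^J$, preserving the generating edges and the memberships listed in $\sigma_d$. Then $g$ extends to a homomorphism from $I_{\sigma_d}$ to $J$, and $\sigma_d$ is consistent.

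Indeed, the inclusions $A_i\sqsubseteq\exists r_i.N$ provide images for the remaining nodes. Homomorphisms preserve $\mathcal{EL}_\bot$ concepts and role chains, so every fact derived in $I_{\sigma_d}$ holds of its image. A violated constraint would therefore be violated in $J$.

There is no specificity among the $B_j$. To see this, take a single element in $B_h$, with no edges, and close it under the rules. The result maps homomorphically into any model of $\mathcal T$ in which $N$ is non-empty, so it satisfies the constraints. It is thus a model of $\mathcal T$ in which the other $B_j$ are empty. Consequently $\lhd$ is proper inclusion between sets of violated defaults.

*Consistency* follows from Proposition 1, since $N\sqcap H$ has a typical instance.

*Completeness.* Let $x$ be typical for $N\sqcap H$. Define $\sigma$ and $g$ together. Let $g(\varepsilon)=\varepsilon$, and put $(w,P_j)$ in $\sigma$ iff $g(w)$ satisfies $P_j$ in $x$. For a node $wr_i$, let $g(wr_i)$ be an $r_i$-child of $g(w)$ in $N$.

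The map $g$ is injective. By (∗), $\sigma$ is consistent, and the copy $y$ of $I_\sigma$ along $g$ satisfies $y\subseteq x$. The nodes of $y$ have the same profiles as in $x$, so $y\le x$.

Suppose that $\tau=\sigma\cup\{(w,P_j)\}$ is a larger consistent scenario. Copy $I_\tau$ along an extension of $g$, obtaining $y'\in(N\sqcap H)^I$. The names derived at a node depend only on its subtree. So $y'$ differs from $y$ only at and below $g(w)$, and in derived names at the ancestors of $g(w)$, which do not affect profiles. The profile at $g(w)$ has improved. Lemma 2 gives $y'<y\le x$, a contradiction.

Thus $\sigma$ is maximal. If it yields $G$, then $x\in G^I$.

*Impartiality.* Let $\sigma$ be top-down, and let $x$ be $I_\sigma$, with $r_i$ read as $(r_i,1)$. It suffices to show that $x$ is typical for $N\sqcap H$. Suppose $z<x$ with $z\in(N\sqcap H)^I$, and let $u\in F(z,x)$ have least length $d$. By Fact 2, $u$ is a node of $\sigma$. The profiles of $z$ equal those of $x$ at depth less than $d$, and are equal or better at depth $d$.

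We show by induction that every node $w$ of $\sigma$ with $|w|\le d$ is a node of $z$ satisfying $N$. Such a node satisfies all $B_j$ in $z$. By its profile, it then satisfies each $P_j$ with $(w,P_j)\in\sigma$.

The root satisfies $N$. Let $|w|<d$, and let $wr_i$ be a node of $\sigma$. Then $w$ satisfies $A_i$ in $z$, so it has an $r_i$-child in $N$. This child has a non-zero profile, because $P_1\sqcap P_2\sqsubseteq\bot$. By Fact 2 it lies in $\mathrm{dom}(x)$, so it is $wr_i$.

Finally, $u$ satisfies in $z$ some $P_j$ with $(u,P_j)\notin\sigma$. By (∗), $\sigma_d\cup\{(u,P_j)\}$ is consistent, contradicting that $\sigma$ is top-down. ∎

### B.3 Proof of Proposition 6

Alternating polynomial space equals ExpTime, and alternating exponential space equals 2ExpTime (Chandra et al. 1981). We use one-tape machines all of whose computations halt. A configuration is a word in which the scanned letter also carries the state. Each configuration has two successors, numbered 0 and 1, and a halting configuration is its own successor. A configuration is *winning* if the machine accepts from it.

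The *window* at a cell is the triple of letters centred on it, with an end marker outside the tape. The letter of the $e$-th successor at a cell is a function $f_e$ of the window there. Let $f_{ab}$ be $f_a$ on windows containing an existential state, and $f_b$ on the others.

Fix a machine $M$ for a 2ExpTime-complete language, and an input on which it uses $2^n$ cells, with $n$ polynomial in the input length.

**Labellings.** We label each node of the full binary tree with an address $i<2^n$, a flag *initial*, two bits $a,b$, an *own* window $(c_-,c,c_+)$ and an *old* window. Consider the following conditions.

- (L1) The root has address 0 and is initial.
- (L2) The children of a node with address $i$ have address $i+1\bmod2^n$. If $i<2^n-1$, they have its flag and its bits, and their own windows begin with its letters $c,c_+$. If $i=2^n-1$, child $h\in\{0,1\}$ is not initial and has $b=h$. The letter $c_-$ at address 0 and the letter $c_+$ at address $2^n-1$ are end markers.
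- (L3) At an initial node, $c$ is the $i$-th letter of the initial configuration. At other nodes, $c$ is $f_{ab}$ of the old window. The letter $c$ never carries the rejecting state.
- (L4) The old window of a non-initial node equals the own window of its nearest proper ancestor with the same address.

We claim that such a labelling exists iff $M$ accepts. Suppose that $M$ accepts. Spell the initial configuration along all paths from the root. After a winning configuration, give child $h$ the bit $b=h$ and a bit $a$ for which the $f_{ab}$-successor is winning, and spell that successor below it. Filling in the true windows satisfies (L1)–(L4).

Conversely, these conditions make every branch spell a computation without the rejecting state, and both values of $b$ occur after each configuration. If the initial configuration were not winning, we could follow a branch of non-winning configurations down to the rejecting state. This proves the claim.

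**The knowledge base.** Encode labels by $\ell=O(n)$ bits. The generating roles are $r_0,r_1$, both with trigger $N$, so the nodes of any scenario form the full binary tree. The names $P_j$ are $Q_1^0,Q_1^1,\dots,Q_\ell^0,Q_\ell^1$ and $\mathit{Test}$, where $Q_j^e$ says that bit $j$ has value $e$. Let $\mathit{Init}$ be the one among them that says "initial". For $j\le\ell$ and $e,h\in\{0,1\}$, the rules include

$$\mathit{Test}\sqcap Q_j^e\sqsubseteq M_j^e,\qquad\exists r_h.M_j^e\sqsubseteq M_j^e,\qquad\mathit{Test}\sqsubseteq\mathit{Run},$$
$$\exists r_h.\mathit{Run}\sqcap M_j^e\sqcap Q_j^{1-e}\sqsubseteq\mathit{Run}\quad\text{(for address bits }j\text{ only)},$$
$$\mathit{Test}\sqsubseteq G,\qquad\mathit{Err}\sqsubseteq G,\qquad H\sqcap\mathit{Err}_0\sqsubseteq G,\qquad\exists r_h.G\sqsubseteq G.$$

Further rules evaluate three Boolean circuits of polynomial size. Each gate has two fresh names, one per truth value, and one rule per row of its truth table. The inputs are the concepts $Q_j^e$, $\exists r_h.Q_j^e$ and $M_j^e$. When each input bit of a circuit has exactly one value, its rules derive, respectively:

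- $\mathit{Err}_0$, iff the label of the node is not as (L1) requires of the root;
- $\mathit{Err}$, iff the label is ill-formed or (L2) or (L3) fails at the node;
- $\mathit{Match}$, iff the address and old window in the label given by the $M_j^e$ equal the address and own window of the node.

The constraints are
$$Q_j^0\sqcap Q_j^1\sqsubseteq\bot,\qquad\mathit{Test}\sqcap\mathit{Init}\sqsubseteq\bot,\qquad\exists r_h.\mathit{Run}\sqcap\mathit{Match}\sqsubseteq\bot .$$

A scenario without $\mathit{Test}$ never derives $\mathit{Run}$, so it is consistent iff it gives no bit two values. In particular $N\sqcap H$ is satisfiable. The resulting $K$ is elementary and is built in polynomial time.

*Claim. Let $\sigma$ encode a labelling satisfying (L1)–(L3) and contain no $\mathit{Test}$. Then $\sigma\cup\{(v,\mathit{Test})\}$ is inconsistent iff $v$ is initial or (L4) holds at $v$. The same is true with $\sigma_{|v|}$ in place of $\sigma$.*

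If $v$ is initial, the second constraint is violated. Otherwise, by (L1) and (L2), $v$ has a nearest proper ancestor $v'$ with the same address. The names $M_j^e$ hold only at the prefixes of $v$, where they spell the label of $v$. The name $\mathit{Run}$ holds at $v$ and propagates upwards while the address differs from that of $v$. So it holds exactly on the path from $v$ up to, and excluding, $v'$.

Among the parents of these nodes, only $v'$ has the address of $v$. Hence the third constraint is violated iff $\mathit{Match}$ holds at $v'$, which is (L4) at $v$. Only labels of prefixes of $v$ were used, so the claim follows in both forms.

**Correctness.** Suppose that $M$ accepts. Let $\sigma$ encode a labelling satisfying (L1)–(L4), with no $\mathit{Test}$. It is consistent and does not yield $G$. It is top-down: a missing $Q_j^e$ conflicts with the opposite name at the same node, and $\mathit{Test}$ is excluded by the claim. By impartiality, $K\not\Vdash\mathbf T(N\sqcap H)\sqsubseteq G$.

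Conversely, suppose that $K\not\Vdash\mathbf T(N\sqcap H)\sqsubseteq G$. By completeness, some maximal $\sigma$ does not yield $G$. It contains no $\mathit{Test}$, so by maximality it gives every bit of every node exactly one value. Since it does not yield $G$, this labelling satisfies (L1)–(L3). By maximality and the claim, it satisfies (L4). So $M$ accepts.

As 2ExpTime is closed under complement, $\Vdash$ is 2ExpTime-hard. Corollary 1 follows from Propositions 4–6. ∎

### B.4 Proof of Proposition 7

Given an alphabet $\Sigma$, let each $s\in\Sigma$ be a generating role with its own trigger $P_s$. A scenario can then be identified with its set of nodes, which is an arbitrary non-empty prefix-closed subset of $\Sigma^*$.

For $L\subseteq\Sigma^+$, we make a name $\mathit{Bad}$ hold at the root iff some node belongs to $L$, in one of two ways.

- Suppose $L$ has a context-free grammar in Chomsky normal form with start symbol $Z_0$. Use the nonterminals as further roles. Add $s\sqsubseteq X$ for each production $X\to s$, $Y\circ Z\sqsubseteq X$ for each $X\to YZ$, and $\exists Z_0.\top\sqsubseteq\mathit{Bad}$.
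- Suppose $L$ is accepted by a nondeterministic finite automaton. Use its states as concept names. Add $\exists s.q'\sqsubseteq q$ for each transition from $q$ to $q'$ on $s$, $\top\sqsubseteq q$ for each final state, and $q_0\sqsubseteq\mathit{Bad}$ for the initial state. No role inclusions are needed.

Add the constraints $H\sqcap\mathit{Bad}\sqsubseteq\bot$, $G\sqcap G'\sqsubseteq\bot$ and $P_1\sqcap P_2\sqsubseteq\bot$, where $P_1,P_2$ are the triggers of two distinct tape letters.

Let $V$ be the set of words with no prefix in $L$. Every consistent scenario is contained in $V$. If $V$ satisfies the last two constraints, then it and all its subscenarios are consistent. In that case the knowledge base $K$ is elementary and $V$ is its only maximal scenario. Completeness and consistency then give:

> (∗∗) If $V$ yields $G$, then $K\Vdash\mathbf T(N\sqcap H)\sqsubseteq G$. If $V$ yields $G'$, then $K\not\Vdash\mathbf T(N\sqcap H)\sqsubseteq G$.

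**(a)** Let $M$ be a deterministic machine started on an empty one-way infinite tape. It need not halt, and if it does, its last configuration repeats forever. Let $c_t$ be the first $t+2$ cells of the configuration at time $t$, so that the last of them is blank and unscanned. Let $\alpha=c_0\#c_1\#\cdots$.

The letter at offset $j$ of the block $c_{t+1}\#$ is a fixed function of the letters at offsets $j-1,j,j+1$ of $c_t\#$, where offsets outside the block count as missing. In particular, $(\text{blank},\#,\text{missing})$ predicts a blank, and $(\#,\text{missing},\text{missing})$ predicts $\#$.

Let $L$ consist of the words $us$, with $s$ a letter, of the following two kinds:

- $|us|\le|c_0\#|$ and $us$ is not a prefix of $c_0\#$;
- $u$ contains $\#$, and $s$ differs from the letter predicted for its offset by the last complete block of $u$.

A pushdown automaton recognizes the second kind. It guesses that block and the offset, records the offset on its stack, remembers three letters, and pops the stack after the next $\#$ to locate $s$. So a grammar for $L$ is computable from $M$.

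No prefix of $\alpha$ is in $L$, while the first deviation from $\alpha$ always produces a word of $L$. Hence $V$ is the set of prefixes of $\alpha$.

Add $P_s\sqsubseteq G$ for the letters $s$ carrying the accepting state, and $P_s\sqsubseteq G'$ for those carrying the rejecting state. Add $\exists s.G\sqsubseteq G$ and $\exists s.G'\sqsubseteq G'$ for all $s$. Since $V$ is a single path on which at most one halting state occurs, it satisfies the constraints. It yields $G$ if $M$ accepts, and $G'$ if $M$ rejects.

By (∗∗), a decision procedure for $\Vdash$ would separate the machines that accept the empty input from those that reject it. These two sets are recursively inseparable.

**(b)** Let $M$ be an alternating machine for an ExpTime-complete language, with the conventions of B.3, using $n$ cells on the given input, where $n$ is polynomial in the input length. Use four separators $e_0,e_1,u_0,u_1$. Consider the infinite words $c_0s_0c_1s_1\cdots$ in which:

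- $c_0$ is the initial configuration;
- $s_t\in\{u_0,u_1\}$ if $c_t$ is universal and not halting, and $s_t\in\{e_0,e_1\}$ otherwise;
- $c_{t+1}$ is the successor of $c_t$ numbered by the index of $s_t$.

Let $L$ consist of the words whose last letter is wrong in one of three ways. It lies in the first block and differs from the letter of $c_0$ there. Or it is at a separator offset and is not a separator of the required kind. Or it lies in a later block and differs from the letter predicted by the window $n+1$ places earlier and the intervening separator. An automaton of polynomial size recognizes $L$ by counting modulo $n+1$ and guessing the window. Then $V$ is the set of prefixes of the infinite words above.

Add $P_s\sqsubseteq G$ for accepting letters $s$, $\exists s.G\sqsubseteq G$ for all $s\notin\{u_0,u_1\}$, and $\exists u_0.G\sqcap\exists u_1.G\sqsubseteq G$. Add the same rules for $G'$, with rejecting letters and with $e_0,e_1$ in place of $u_0,u_1$.

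Associate with each node of $V$ the configuration that follows its last separator, or $c_0$ if it has none. By induction on derivations, $G$ holds only at nodes with a winning configuration, and $G'$ only at the others. Also, no node has two children by tape letters. So $V$ satisfies the constraints.

By induction on the maximal remaining running time, the node at which a configuration begins satisfies $G$ if that configuration is winning, and $G'$ otherwise. By (∗∗), $M$ accepts iff $K\Vdash\mathbf T(N\sqcap H)\sqsubseteq G$. The knowledge base has no role inclusions and is built in polynomial time. ∎
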